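# Container Relocation with Incomplete Information: A Threshold for the Value of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage Container Relocation Problem of Borjian, Galle, Manshadi, Barnhart and Jaillet, the beginning of the retrieval order is known in advance and the rest is revealed after a given number of moves. We ask how much must be known for the missing information to cost almost nothing.

We consider uniformly random bays with $C\to\infty$ columns, $h\ge3$ containers per column and $P\ge h+1$ tiers. Here $h$ and $P$ are fixed, and either $h\le7$ or $P>1+h(h-1)/6$. The information arrives after linearly many moves, while a positive fraction of the known containers is still in the bay. We prove that the critical known fraction is
$$\kappa^*=1-\frac{2}{h(h-1)}.$$
Compared with full information, the expected number of additional relocations of an optimal policy converges to a constant above $\kappa^*$, has order $C^{1/3}$ at $\kappa^*$, and is linear in $C$ below $\kappa^*$.

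The proof rests on a new lower bound that is valid for every bay. We show that its expectation equals the optimal expected cost up to an additive $o(1)$, which gives the leading constant in all three regimes. This sharper statement holds for every known fraction in $(0,1)$ when $h\le7$, and for fractions of at least $1-2/(h-1)$ otherwise.

## 1 Introduction

Containers in a terminal yard are stored in columns, and a crane can reach only the top of a column. Before a container is handed to its truck, everything above it has to be relocated. The Container Relocation Problem (CRP) asks how to empty a bay in a prescribed order with as few relocations as possible. In practice, the operator knows only the beginning of this order, and learning more requires earlier commitments from truck drivers.

Borjian et al. [1] model this situation in two stages. The first $K$ of the $N$ containers to leave are known at the outset, and the order of the others is revealed at a given time. They solve the model approximately by tree search and sampling. In their experiments with three containers per column, the loss from missing information becomes negligible once between one half and three quarters of the order is known. This raises a question: is there a critical amount of information, and what determines it?

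We show that there is one. An unknown container can be relocated without risk only to an empty column. In a random bay with $h$ containers per column, an early retrieval empties a column with probability $1/h$. If a fraction $\kappa$ of the order is known, the same retrieval displaces $(1-\kappa)(h-1)/2$ unknown containers on average. These rates are equal at $\kappa^*=1-1/\binom h2$. For the bays of [1], this gives $\kappa^*=2/3$.

To turn this comparison into a theorem, we first derive a lower bound for every bay and every policy (Theorem 2.1). It adds to the number of blocking containers a weighted sum of running maxima, each measuring a shortage of low slots.

We then show that on large random bays the bound is exact up to an additive $o(1)$, although the cost itself is linear in $C$ (Theorem 3.2). For each $\varepsilon>0$, the proof gives a polynomial-time policy whose expected cost is within $\varepsilon$ relocations of the optimum for large $C$. This result needs two capacity conditions. They hold automatically when $h\le7$. For larger $h$, they hold when $P>1+h(h-1)/6$ and $\kappa\ge1-2/(h-1)$.

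Finally, we evaluate the bound and obtain the three regimes (Theorem 4.1). The same threshold separates bounded from linear loss when the operator always sees the next $K$ retrievals (Corollary 4.2).

### 1.1 Literature Review

The CRP is NP-hard [2]. Kim and Hong [3] introduced the counting lower bound. Zhu et al. [4] strengthened it by following the first relocation of each blocking container, and we use their observation that these relocations can be listed without knowing the policy.

Average-case analyses with full information are given by Olsen and Gross [5], in [1], and by Galle et al. [6]. We do not rely on their theorems. From the probabilistic analysis of stacking, in particular Olsen et al. [7], we borrow the idea of splitting a random sequence into few decreasing subsequences.

With incomplete information, Zhao and Goodchild [8] study the value of truck arrival data by simulation. Ku and Arthanari [9] and Galle et al. [10] give decision-tree algorithms. The lower bounds of [10] start from the expected number of blocking containers, as ours does. Zehendner et al. [11] prove a worst-case guarantee for the leveling rule, which sends a container to a lowest column. Our policy applies a version of this rule to the unknown containers. To our knowledge, neither a threshold nor an asymptotic formula for the optimal two-stage cost has been obtained before.

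Section 2 presents the model and the lower bound. Section 3 establishes its asymptotic exactness, Section 4 derives the value of information, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 A lower bound for the CRP with incomplete information

### 2.1 Description of the model

A bay has $C$ columns, $P$ tiers and $N\le(C-1)P+1$ containers, labeled $1,\dots,N$ in retrieval order. The *target* is the smallest remaining label. As in [1], only containers above the target may be relocated. The bound on $N$ ensures that a destination always exists, and every policy makes at most $PN$ relocations.

A container is *blocking* if a smaller label lies beneath it. Let $S_0$ be the initial number of blocking containers, and let $z_{opt}$ be the minimum number of relocations with full information. A relocation is *good* if the container is not blocking afterwards. Such a container is never relocated again.

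Containers $1,\dots,K$ are *known*, and $\mathcal F$ denotes their initial positions. The other containers are *unknown*, and their labels are in uniformly random order. These labels are revealed after $T$ moves, counting both retrievals and relocations, or upon the retrieval of $K$ if that comes first. The moves before the revelation form the *first stage*, and they may depend only on $\mathcal F$. In the notation of [1], $T=t^*-1$.

### 2.2 Essential moves and openings

**Essential moves.** An initially non-blocking container is never relocated. An initially blocking container is first relocated when the smallest container beneath it becomes the target. Thus the retrievals and first relocations occur in the same order under every policy. We call them *essential moves*, and we call all other relocations *repeated*. The cost of a policy is $S_0$ plus its number of repeated relocations.

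The essential moves up to the retrieval of $K$ are determined by $\mathcal F$. Let $\bar T$ be the smaller of their number and $T$.

**Openings.** Suppose that an initially non-blocking container with $i$ containers beneath it is retrieved. Under every policy, its column then consists of exactly these $i$ containers. We say that the retrieval creates an *opening* of height $i$. The opening has $P-i$ slots, of *levels* $i,\dots,P-1$. Its *limit* is the smallest of the $i$ labels, or $\infty$ if $i=0$, and it lasts until its limit becomes the target. Each initial column also counts as an opening.

An opening is *clean* if its limit exceeds $K$, that is, if it holds no known container when it is created.

### 2.3 The bound

For $n\le\bar T$, let $D(n)$ be the number of relocations of unknown containers among the first $n$ essential moves. Let $A_j(n)$ be the total number of slots of level at most $j$ in the clean openings that are initial or are created by these moves. Define
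$$Q_j(n)=\max_{0\le k\le n}\big(D(k)-A_j(k)\big)^+,\qquad Q_j=Q_j(\bar T),$$
$$\Lambda=\sum_{j\ge0}w_jQ_j,\qquad w_j=\frac1{(j+1)(j+2)}.$$
Since $Q_j=Q_{P-1}$ for $j\ge P$, we can compute $\Lambda$ from $\mathcal F$ in time $O(NP)$.

**Theorem 2.1.** *For every bay and every two-stage policy, the number $z$ of relocations satisfies*
$$\mathbb E[z\mid\mathcal F]\ \ge\ \mathbb E[S_0\mid\mathcal F]+\Lambda .$$

The weights arise because an unknown container placed on $\ell$ unknown containers is blocking with probability $\ell/(\ell+1)=\sum_{j<\ell}w_j$.

**Example.** Take $P=K=T=3$ and the columns $(1)$, $(2,*,*)$, $(3,*)$, listed from the bottom, where $*$ is an unknown container. Then $S_0=3$. The first essential move empties a column, and the next two relocate unknown containers. Hence $Q_0=1$, all other $Q_j$ vanish, and the bound is $7/2$. It is attained by putting both containers in the emptied column and using empty columns afterwards.

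## 3 An asymptotic analysis of the two-stage CRP

From now on, $h\ge3$ and $P\ge h+1$ are fixed. Every column initially holds $h$ containers, so $N=hC$, and the labels form a uniformly random permutation. Then
$$\mathbb E[S_0]=\alpha_hC,\qquad \alpha_h=\sum_{i=1}^h\Big(1-\frac1i\Big).$$
Let $V_C(K,T)$ be the smallest expected number of relocations of a two-stage policy. Put
$$\beta=\binom h2,\qquad \lambda(t)=\sum_{j=1}^{h-1}j(1-t)^{j-1},\qquad R(t)=\int_0^t\lambda(s)\,ds,$$
$$\mu(t)=ht+\int_0^t(1-s)\lambda(s)\,ds .$$
Retrieving the first $tN$ containers takes about $\mu(t)C$ essential moves. We let $C\to\infty$ with
$$\frac KN\to\kappa\in(0,1),\qquad \frac TC\to\mu(\tau),\qquad 0\le\tau<\kappa, \tag{1}$$
and write $u=1-\kappa$. Thus $\tau$ is the fraction of the bay retrieved by the first $T$ essential moves. The inequality $\tau<\kappa$ is automatic if $T\le K$, as in the experiments of [1].

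Define
$$\sigma_m(y)=\sum_{i=0}^{m-1}(P-i)y^i,\qquad a_j=a_j(u)=\sum_{i=0}^j(j+1-i)u^i .$$
We use two capacity conditions.

- **(C1)** $\binom m2y<\sigma_m(y)$ for all $y\in[0,1]$ and $1\le m\le h$.
- **(C2)** $\beta u\le a_{h-1}$.

The first says that slots allowing good moves appear faster than they are needed. The second says that almost all unknown containers can be stored in clean openings without building columns taller than $h$.

**Proposition 3.1.** *If $h\le7$, both conditions hold for all $P\ge h+1$ and all $u$. For any $h$, (C1) holds if $P>1+h(h-1)/6$, and (C2) holds if $u\le2/(h-1)$.*

In particular, (C2) always holds for $\kappa\ge\kappa^*$ and on an interval below $\kappa^*$.

**Theorem 3.2.** *Under (1), (C1) and (C2),*
$$V_C(K,T)=\alpha_hC+\mathbb E[\Lambda]+o(1).$$
*Moreover, for each $\varepsilon>0$ there is a polynomial-time policy with expected cost at most $V_C(K,T)+\varepsilon$ for all large $C$.*

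The policy sends each unknown container relocated in the first stage to a lowest clean opening. This costs exactly $\Lambda$ repeated relocations in conditional expectation. The difficulty is to make the other relocations good, since known containers may need the same clean openings. We break ties in favor of the opening that reached its height most recently. Almost every clean opening is then released quickly, and its remaining slots can hold known containers.

When $T=0$ the policy has full information, whatever the value of $K$. Choosing $K$ so that (C2) holds, we obtain under (C1) the benchmark
$$\mathbb E[z_{opt}]=\alpha_hC+o(1). \tag{2}$$

## 4 The value of information

### 4.1 The threshold

The loss due to incomplete information is
$$\Delta_C=V_C(K,T)-\mathbb E[z_{opt}].$$

To state its limit above the threshold, we describe one early retrieval. Let $I$, the number of containers beneath the target, be uniform on $\{0,\dots,h-1\}$. Given $I$, take independent variables $\xi\sim\mathrm{Bin}(h-1-I,u)$ and $\eta\sim\mathrm{Bernoulli}(u^I)$, and set $\zeta_j=\eta\,(j+1-I)^+$. Here $\xi$ counts the displaced unknown containers, and $\zeta_j$ counts the new clean slots of level at most $j$. With independent copies of this vector, define
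$$Z_j=\sup_{n\ge1}\Big(\sum_{k\le n}\xi^{(k)}-\sum_{k<n}\zeta_j^{(k)}\Big).$$

**Theorem 4.1.** *Assume (1) and (C1), and let $\kappa^*=1-1/\beta$.*

*(i) If $\kappa>\kappa^*$ and $T\to\infty$, then*
$$\Delta_C\to\Psi(u):=\sum_{j=0}^{h-1}w_j\,\mathbb E[Z_j]<\infty .$$

*(ii) If $C^{1/3}\big(\beta(1-K/N)-1\big)\to x\in\mathbb R$ and $T/C^{2/3}\to\infty$, then*
$$\frac{\Delta_C}{C^{1/3}}\to\frac12\,\mathbb E\max_{s\ge0}\Big(\sqrt v\,W(s)+xs-\frac{h-2}3s^2\Big),$$
*where $W$ is a standard Brownian motion and $v=\dfrac{2(h-2)(3h-1)}{3h(h-1)}$.*

*(iii) If $\kappa<\kappa^*$ and $\tau>0$, then $\Delta_C=\Theta(C)$. If (C2) also holds, then*
$$\frac{\Delta_C}C\to\Phi(u,\tau):=\sum_{j=0}^{h-2}w_j\max_{0\le t\le\tau}\big(uR(t)-a_jt\big).$$

Janson, Louchard and Martin-Löf [12, Theorem 2.6] evaluate
$$\mathbb E\max_{s\ge0}\big(W(s)-s^2/2\big)=0.69552\ldots$$
By Brownian scaling, part (ii) with $h=3$ and $K=2N/3$ gives $\Delta_C\sim(0.368\ldots)\,C^{1/3}$.

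The threshold does not depend on the information arriving all at once. In the *sliding-window* model, the policy knows at every moment the positions of the next $K$ containers to be retrieved. Let $\Delta_C^{win}$ be its optimal expected cost minus $\mathbb E[z_{opt}]$.

**Corollary 4.2.** *Assume (C1) and $K/N\to\kappa\in(0,1)$. If $\kappa>\kappa^*$, then $\Delta_C^{win}\to\Psi(u)$. If $\kappa<\kappa^*$, then $\Delta_C^{win}=\Theta(C)$.*

### 4.2 Consequences

**The effect of height.** For $h=3,4,5,6,7$, the thresholds are
$$\tfrac23,\quad \tfrac56,\quad \tfrac9{10},\quad \tfrac{14}{15},\quad \tfrac{20}{21}.$$
Neither the thresholds nor the limits in Theorem 4.1 depend on $P$. Under our conditions, additional tiers therefore cannot replace information.

**Three containers per column.** The experiments of [1] use $h=3$, $P=4$ and $T\approx N/4$. In the limit this gives $\tau\approx0.132$ and
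$$\Phi(u,\tau)=\tfrac12\max_{0\le t\le\tau}\big((3u-1)t-ut^2\big).$$
The resulting relative losses are as follows.

| Known fraction $\kappa$ | 0.25 | 0.375 | 0.5 | 0.625 | $\ge2/3$ |
|---|---|---|---|---|---|
| $\Phi/\alpha_3$ | 6.5% | 4.5% | 2.5% | 0.4% | 0 |

For bays of only seven columns, [1] reports about 8% at $\kappa=0.25$ and 3% at $\kappa=0.5$.

**The effect of timing.** Below the threshold, let $t_0$ solve $u\lambda(t_0)=1$. Every function maximized in $\Phi$ decreases after $t_0$. Hence $\Phi$ is constant for $t_0\le\tau<\kappa$, and further delay in this range costs nothing to first order. For $h=3$ and $1/3<u<1/2$, this plateau has height $(3u-1)^2/(8u)$.

**Diminishing returns.** The experiments of [1] suggest that the marginal value of information is decreasing. In the limit, this means that $\Phi$ is convex in $u$.

Convexity holds for $h\le4$. Only $j=0,1$ contribute (for $h=4$, use $6u\le a_2$), and these terms are maxima of affine functions of $u$. It fails for $h=5$. For small $\tau>0$ and $u$ near $1/2$, we have $\Phi=\sum_{j\le2}w_j(uR(\tau)-a_j\tau)$, whose second derivative in $u$ is $-\tau/6$.

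## 5 Conclusion

Under our capacity conditions, the cost of incomplete information in a large random bay is determined by the supply of low slots in columns that hold no known container. The supply of empty columns fixes the threshold, and the higher levels enter the limiting constants.

Our results are asymptotic. The policy of Theorem 3.2 is designed for the proof, and we give no useful bound on the bay size that it needs. For $h\ge8$, we have not determined the loss when (C1) fails, or its leading constant when only (C2) fails. The leading constant for a sliding window below the threshold also remains open.

## Appendix

### Proof of Theorem 2.1

It suffices to consider deterministic policies. Fix $\mathcal F$, and suppose that the first stage contains $e$ essential moves and $r$ repeated relocations. Then $e\le\bar T\le e+r$.

During the first stage, define the *level* of an already relocated unknown container as follows. If all containers beneath it are unknown, its level is their number. Otherwise its level is $\infty$.

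We claim that whenever exactly $n$ essential moves have been made, at most $A_j(n)$ such containers have level at most $j$. Take one of them and consider its column. If the column initially held no known container, it is a clean initial opening, and its original containers have not moved. Otherwise, the lowest known container originally in that column is non-blocking and is never relocated. It must already have been retrieved, since it would otherwise lie beneath our container. That retrieval created a clean opening, whose containers do not move during the first stage. In both cases, our container occupies a slot counted by $A_j(n)$. This proves the claim.

Let $Q_j'$ be the number of relocated unknown containers with level greater than $j$ at the end of the first stage. We show that
$$Q_j'+r\ge D(n)-A_j(n)\qquad\text{for all } n\le\bar T .$$

- If $n\le e$, then at least $D(n)-A_j(n)$ containers have level greater than $j$ after $n$ essential moves. At most $r$ of them move again in the first stage, and the others keep their levels.
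- If $n>e$, then $D(n)\le D(e)+r$ and $A_j(n)\ge A_j(e)$. The claim gives $Q_j'\ge D(e)-A_j(e)$, and the inequality follows.

Hence $Q_j'+r\ge Q_j$.

A container of final level $\ell\le\infty$ is blocking with conditional probability $\sum_{j<\ell}w_j$. If it is blocking, it needs a repeated relocation in the second stage. Since $\sum_jw_j=1$,
$$\mathbb E[z-S_0\mid\mathcal F]\ge r+\sum_jw_jQ_j'=\sum_jw_j(Q_j'+r)\ge\Lambda.\qquad\square$$

### Proof of Proposition 3.1

Condition (C1) is immediate for $m\le2$. For $3\le m\le7$, use the tangent lines
$$y^2\ge\tfrac32y-\tfrac9{16},\qquad y^3\ge\tfrac{27}{16}y-\tfrac{27}{32},$$
and drop the higher powers. This bounds $\sum_{i<m}(m-i)y^i$ from below by an affine function of $y$. Its value is $(117-13m)/32>0$ at $y=0$, and $(121m-173)/32>\binom m2$ at $y=1$. Therefore $\sum_{i<m}(m-i)y^i>\binom m2y$ on $[0,1]$, which gives both conditions for $h\le7$.

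For any $3\le m\le h$,
$$\sigma_m(y)\ge P+(P-1)y+(P-2)y^2\ge2+(3P-5)y .$$
The last expression exceeds $\beta y$ on $[0,1]$ if $3(P-1)>\beta$. Finally, $u\le2/(h-1)$ gives $\beta u\le h\le a_{h-1}$. $\square$

### Estimates for random bays

We write *whp* for "with probability $1-O(C^{-2})$". All costs are $O(C)$, so the exceptional events contribute $o(1)$ to expectations.

We use Azuma's inequality [13]: a martingale with $M_0=0$ and increments bounded by $b$ satisfies
$$\mathbb P\Big(\max_{k\le n}M_k\ge r\Big)\le e^{-r^2/(2nb^2)} .$$

Consider a count to which each column contributes a bounded amount, determined by comparing its labels with one another and with a bounded number of thresholds. Exchanging two labels changes the count by $O(1)$. Exposing the permutation one entry at a time shows that the count is within $C^{3/5}$ of its mean, except with probability $e^{-\Omega(C^{1/5})}$. A union bound makes this simultaneous over all thresholds. The mean changes by $O(1)$ if the scaled labels are replaced by independent uniform variables on $[0,1]$.

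With such variables, the minimum beneath tier $j+1$ has density $j(1-t)^{j-1}$. These densities sum to $\lambda(t)\le\beta$. We obtain the following estimates whp, uniformly in $s,t,y$, with errors $O(C^{3/5})$.

- **(E1)** The targets in $(sN,tN]$ cause at most $C\beta y(t-s)$ first relocations of labels in any given interval of length $yN$. For the labels above $(1-y)N\ge tN$, the number is $Cy(R(t)-R(s))$.
- **(E2)** For $i<h$ and $1-y\ge t$, these targets create $C(t-s)y^i$ openings of height $i$ with limit above $(1-y)N$. Together, these openings have $C(t-s)\sigma_h(y)$ slots.
- **(E3)** There are $Cy^h$ initial columns with all labels above $(1-y)N$.

The same computation gives $C\mu(t)+O(C^{3/5})$ essential moves up to the retrieval of $tN$. Let $\nu$ be the target of essential move $T+1$. Under (1), whp $\nu=\tau N+o(N)$ and $\bar T=T$. Also, when the target is $tN\le K$,
$$D=CuR(t)+o(C),\qquad A_j=Ca_jt+o(C)\quad(j<h). \tag{3}$$

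We need one further estimate.

- **(E4)** Whp, the labels of the first relocations, listed in order of time, can be split into at most $3P\sqrt C$ decreasing subsequences.

To prove it, fix a tier and condition on all labels in lower tiers. Order the columns by their smallest label in those lower tiers. The labels of the chosen tier then appear in uniformly random order, and the first relocations from that tier form a subsequence. An increasing subsequence of length $k=\lceil3\sqrt C\rceil$ exists with probability at most $\binom Ck/k!\le(e^2/9)^k$. Summing over tiers, whp no increasing subsequence of first relocations is longer than $3P\sqrt C$. Grouping the terms by the length of the longest increasing subsequence ending at them gives (E4).

These arguments also apply to columns of unequal heights. A column of height $m$ contributes $\binom m2$ in place of $\beta$ to the upper bound in (E1), and $\sigma_m$ in place of $\sigma_h$ to (E2).

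### The leveling schedule

The following schedule assigns a slot to each unknown container relocated in the first $\bar T$ essential moves. It ignores the placement of known containers.

For each $j<P$, keep a last-in-first-out list of the clean openings whose current height is $j$. Each clean opening enters the list of its height when it appears. To place an unknown container, remove the most recent entry from the lowest nonempty list, put the container there, and add that opening to the next list unless it is full. If all lists are empty, give the container level $\infty$.

The schedule is determined by $\mathcal F$. At a given moment, call a clean opening *finished* if the schedule sends no further container to it.

**Lemma A.1.** *Exactly $Q_j$ containers receive a level greater than $j$. Under (1) and (C2), the following hold whp.*

*(a) $Q_{h-1}=o(C)$, and $Q_j=0$ for all $j\ge h$. In particular, every container receives a slot.*

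*(b) At every moment, all but $o(C)$ of the existing clean openings are finished.*

**Proof.** A container receives a level greater than $j$ exactly when no clean slot of level at most $j$ is vacant. By induction on $n$, this happens $Q_j(n)$ times in the first $n$ moves, and the number of such vacant slots is
$$F_j(n)=A_j(n)-D(n)+Q_j(n).$$

By (C2), $uR(t)\le\beta ut\le a_{h-1}t$, so (3) gives $Q_{h-1}=o(C)$. For $j\ge h$, (E3) gives $A_j\ge A_{h-1}+u^hC-o(C)$, and hence $Q_j=0$. Since $P-1\ge h$, this proves (a).

For (b), note that $\lambda$ is decreasing. For $j<h$, (3) therefore gives, uniformly over first-stage targets $tN$,
$$\frac{F_j}C=a_jt-uR(t)+\max_{s\le t}\big(uR(s)-a_js\big)+o(1)=\int_0^t\big(a_j-u\lambda(s)\big)^+ds+o(1).$$
The length of list $j$ is $F_j-2F_{j-1}+F_{j-2}$, where $F_{-1}=F_{-2}=0$.

With $a_{-1}=a_{-2}=0$, we have $a_j-2a_{j-1}+a_{j-2}=u^j\ge0$. So the sequence $j\mapsto(a_j-u\lambda(s))^+$ is convex for each $s$. It follows that the length of each list $j<h$ stays within $o(C)$ of a nondecreasing function of time.

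In a last-in-first-out list, the number of present entries that are removed later equals the present length minus the minimum length from now on. This is $o(C)$ for each list $j<h$. The other lists undergo at most $Q_{h-1}=o(C)$ removals in total. $\square$

### Proof of Theorem 3.2

Theorem 2.1 gives the lower bound, so it remains to construct a policy.

By (C1), there is $\gamma>0$ such that $\sigma_m(y)\ge\binom m2y+\gamma$ for $1\le m\le h$ and $y\in[0,1]$. Fix $\delta>0$, and then an integer $L\ge3$, such that
$$4\beta\delta<u(\kappa-\tau),\qquad 2^{h+2}h^2\delta<u,\qquad \frac\beta L<\gamma,\qquad \frac{7Ph}L<\frac{\delta^h}2. \tag{4}$$
Call the last $\lfloor\delta N\rfloor$ containers *late*. They are all unknown.

We show that every instruction below can be carried out whp. If one cannot, the policy continues arbitrarily.

**Step 1: phases and requests.** Phase I is the first stage. Phase II runs from the revelation to the retrieval of $K$, and phase III is the remainder.

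In phase I, unknown containers follow the leveling schedule. Other containers enter a clean opening only when it is finished. Every other relocation will be good, except that a few late containers may be *parked* on columns consisting of late containers. Leveled and parked containers lie above unknown containers only, so phases I and II contain no repeated relocation.

The *base* of a column consists of its original containers beneath its lowest known container (all its original containers if none is known), together with the containers leveled onto it. The bases are determined by $\mathcal F$. Given $\mathcal F$, their labels are a uniformly random selection from $\{K+1,\dots,N\}$, in uniformly random order.

At the start of phase III, every container above a base has been either placed by a good move or parked. Apart from parked containers, the relocations of phase III are therefore the first relocations of the bay formed by the bases. Each opening that is created in that bay also appears in the actual bay.

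Let $p_m$ be the fraction of columns whose base has height $m$. A column with an unknown bottom container has a nonempty base. Together with Lemma A.1(a), this gives whp
$$\sum_{m>h}p_m=o(1),\qquad \sum_{m=1}^hp_m\ge u-o(1). \tag{5}$$

A *request* is one of the following:

- a first relocation of a known container in phase I;
- any first relocation in phase II;
- a first relocation of the bay of bases in phase III.

Divide the targets of each phase into $L$ consecutive *periods* of equal length, up to rounding. Requests in the first two periods of a phase are *start-up* requests, and the others are *regular*. If $\tau=0$, all $o(C)$ requests of phase I count as start-up requests.

**Step 2: slots for regular requests.** Scale label $n$ to $n/N$ in phases I and II, and to $(n-K)/(N-K)$ in phase III. For $1\le b\le L$, let *class* $b$ consist of the scaled labels in $((b-1)/L,b/L]$.

Consider a regular period $(t,t+\theta]$. Its length $\theta$ is bounded away from zero. Only classes with $b/L>t$ can contain requests. We specify the openings *eligible* for each such class $b$, and show that their vacant slots outnumber the period's requests of classes $b,\dots,L$ by $\Omega(C)$.

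*Phase II.* The eligible openings are those created in the preceding period with scaled limit above $b/L$. Put $y=1-b/L$. By (E1) and (E2), the surplus is at least
$$\theta C\big[\sigma_h(y)-\beta(y+1/L)\big]-o(C)\ \ge\ \theta C(\gamma-\beta/L)-o(C).$$

*Phase III.* Use the same rule in the bay of bases. Conditionally on $\mathcal F$, the surplus is whp at least
$$\theta C\sum_{m=1}^hp_m\Big[\sigma_m(y)-\binom m2(y+1/L)\Big]-o(C).$$
This is $\Omega(C)$ by (4) and (5).

*Phase I.* Put $g=\sigma_h(u)-\beta u>0$. Period $i\ge3$ starts at $t=(i-1)\theta$. By then, the non-initial clean openings have provided $Ct\sigma_h(u)+o(C)$ slots, and leveling has used at most $C\beta ut+o(C)$ of them. By Lemma A.1(b), the finished ones among these openings have at least $(i-1)\theta gC-o(C)$ slots that leveling never uses.

We can therefore set aside for period $i$ a fresh collection of such openings with between $\theta gC$ and $\theta gC+P$ vacant slots. Indeed, periods $3,\dots,i$ take only $(i-2)\theta gC+O(1)$ slots in total. These openings are eligible for every class.

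In addition, the non-clean openings of the preceding period with scaled limit above $b/L$ are eligible for class $b$. Put $y=\max(1-b/L,u)$. Since only known containers make requests, the surplus is at least
$$\theta C\big[g+\sigma_h(y)-\sigma_h(u)-\beta(y-u+1/L)\big]-o(C)\ \ge\ \theta C(\gamma-\beta/L)-o(C).$$
All these choices depend only on $\mathcal F$.

**Step 3: serving regular requests.** In each regular period, process the classes in decreasing order. Allot to each class unused eligible openings until their vacant slots exceed its number of requests by more than $3P^2\sqrt C$. The eligible sets grow as the class decreases, and each class takes only $O(\sqrt C)$ extra slots. Step 2 thus guarantees that the allotment succeeds.

By (E4), the requests of a class split into at most $3P\sqrt C$ decreasing subsequences. Each subsequence fills its own allotted openings one after another. It wastes fewer than $P$ slots, so the allotment suffices.

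The limit of the chosen opening exceeds the label of the moved container, which in turn exceeds the target. Hence the opening still exists when it is used. The labels entering it decrease, so every such move is good. No opening is allotted twice.

**Step 4: serving start-up requests.** For large $C$, there are at most $7PN/L<\delta^hC/2$ start-up requests. Give each of them its own *spare* column, not used by leveling or by another request.

- In phase I, take any such clean initial column.
- In phases II and III, take an initial column consisting of late containers.

There are enough spare columns by (E3) and Lemma A.1(a). A container that is not late goes to its spare column, and this move is good.

For late containers, *reserve* all openings of height zero created in the first period of phase II. Step 3 does not use them. A late start-up request goes to an unused reserved column if one exists. Otherwise, the container is parked on its spare column. If a parked container has to move again, which can happen only in phase III, it goes to an unused reserved column.

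Each late start-up request thus uses at most one reserved column. By (E1), applied in phases II and III, the number of these requests is at most
$$\frac{2\beta\delta(\kappa-\tau)C}L+\frac{2\beta\delta C}{uL}+o(C)\ \le\ \frac{4\beta\delta C}{uL}+o(C).$$
By (4), this is smaller than the number $(\kappa-\tau)C/L+o(C)$ of reserved columns. Consequently, parking occurs only in the first period of phase II, and each parked container causes at most one repeated relocation.

**Step 5: the expected number of parked containers is $O(\delta)+o(1)$.** The event $\{\nu=n\}$ is determined by the positions of $1,\dots,n$. So are the positions of the containers first relocated for target $n$. On $\{\nu\le K\}$, each container first relocated for target $\nu$ is therefore late with conditional probability at most $\delta N/(N-K)$. This target contributes $O(\delta)$.

Now condition on $\nu$, on the positions of $1,\dots,\nu$, and on the positions of the late containers. The remaining positions are retrieved in uniformly random order. Call such a position *dangerous* if it initially lies beneath a late container, and *helpful* if it is in the bottom tier and is not dangerous.

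There are at most $h\delta N$ dangerous positions. Whp there are at least $uC-\delta N-o(C)\ge uC/2$ helpful positions. So the proportion of dangerous positions among the two kinds is at most $p=2h^2\delta/u$.

In the first period of phase II, each helpful target creates a reserved column. After $\nu$, late requests in this period arise only at dangerous targets, at most $h-1$ at each. If parking occurs at the $i$th dangerous target, then fewer than $(h-1)i$ helpful targets precede it. In that case, at least $i$ of the first $hi$ positions of the two kinds are dangerous. This has probability at most
$$\binom{hi}ip^i\le(2^hp)^i .$$
By (4), $2^hp<1/2$. The dangerous targets therefore contribute at most $h\sum_{i\ge1}(2^hp)^i=O(\delta)$. The implied constants depend only on $h$ and $u$.

**Step 6: the cost.** When the construction succeeds, only leveled containers that are blocking and parked containers are relocated again, each at most once. By Lemma A.1, the conditional expected number of the first kind is $\sum_jw_jQ_j=\Lambda$. The expected cost is thus at most
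$$\alpha_hC+\mathbb E[\Lambda]+O(\delta)+o(1).$$
For fixed $\delta$, all steps take polynomial time. Since $\delta$ can be arbitrarily small, both assertions follow. $\square$

### Proof of Theorem 4.1

Whenever (C2) holds, Theorem 3.2, equation (2) and Lemma A.1(a) give
$$\Delta_C=\sum_{j<h}w_j\,\mathbb E[Q_j]+o(1). \tag{6}$$
In parts (i) and (ii), (C2) holds because $\beta u\le1$.

**Part (iii).** By (3), for $j<h$,
$$\frac{\mathbb E[Q_j]}C\to\max_{0\le t\le\tau}\big(uR(t)-a_jt\big).$$
For $j=0$ this limit is positive, since $uR'(0)=\beta u>1=a_0$. Theorem 2.1 and (2) then give $\Delta_C=\Omega(C)$, and $\Delta_C\le PN$ always holds. Under (C2), the limit for $j=h-1$ is zero, and (6) gives the formula.

**A martingale decomposition.** For $j<h$ and $n\le K$, let $Y_j(n)$ be the value of $D-A_j$ in the sequence of essential moves just after the retrieval of $n$, with $Y_j(0)=0$. Between two retrievals, $D-A_j$ increases by less than $h$. Hence, whp,
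$$0\le Q_j-\max_{n<\nu}Y_j(n)\le h .$$

Let $\mathcal G_n$ record the set of unknown positions and the positions of $1,\dots,n$. Given $\mathcal G_n$, label $n+1$ is uniform over the $K-n$ remaining known positions. Fix $\tau'\in(\tau,\kappa)$, and write $u_C=1-K/N$ and $t=n/N\le\tau'$. The concentration argument above gives two more counts, whp and with errors $O(C^{3/5})$.

- Consider the pairs formed by a remaining known position and an unknown position above it, where no label at most $n$ lies beneath the latter. There are $C(K/N-t)u_C\lambda(t)$ such pairs.
- There are $C(K/N-t)u_C^i$ remaining known positions in tier $i+1$ with only unknown positions beneath them.

The first count determines the expected increase of $D$, and the second that of $A_j$. Dividing by $K-n=hC(K/N-t)$, we find that whp, for all $n\le\tau'N$,
$$\mathbb E\big[Y_j(n+1)-Y_j(n)\mid\mathcal G_n\big]=\frac{u_C\lambda(t)-a_j(u_C)}h+O(C^{-2/5}). \tag{7}$$
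Let $M_j$ be $Y_j$ minus the sum of its conditional mean increments. It is a martingale with bounded increments.

Suppose that $\beta u<a_j$. Then (7) gives, whp, $Y_j(n)\le M_j(n)-cn$ for all $n\le\tau'N$, with a constant $c>0$. Azuma's inequality gives $\mathbb P(M_j(n)-cn\ge r)\le e^{-c'(n+r)}$ for $r\ge0$, with $c'>0$. Summing over $n$, for every $n_0\ge0$,
$$\mathbb E\max_{n_0\le n\le\tau'N}\big(Y_j(n)+h\big)^+\le O(e^{-c'n_0})+o(1). \tag{8}$$

**Part (i).** Here $\beta u<1\le a_j$, so (8) holds for every $j<h$.

Fix $n_0$. Since $T\to\infty$, the first $n_0$ retrievals are eventually among the first $\bar T$ essential moves. With probability tending to one, they occur in distinct columns. Their contributions to $D$ and $A_j$ converge jointly in law to $n_0$ independent copies of $(\xi,\zeta_j)$.

By (8), the later retrievals change $\mathbb E[Q_j]$ by at most $O(e^{-c'n_0})+o(1)$. The same tail estimate applies to the independent walk, whose mean step is $(\beta u-a_j)/h<0$. Letting $C\to\infty$ and then $n_0\to\infty$ gives $\mathbb E[Q_j]\to\mathbb E[Z_j]<\infty$. Now apply (6).

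**Part (ii).** Here $\beta u=1<a_j$ for $j\ge1$. So (8) gives $\mathbb E[Q_j]=O(1)$ for $1\le j<h$, and
$$\Delta_C=\tfrac12\,\mathbb E[Q_0]+O(1).$$

Put $n=\lfloor hsC^{2/3}\rfloor$, so that $t=sC^{-1/3}+O(1/C)$. By (7), whp,
$$Y_0(n)-M_0(n)=C\big(u_CR(t)-t\big)+O(1+nC^{-2/5}). \tag{9}$$
We have $R(t)=\beta t-\binom h3t^2+O(t^3)$. After division by $C^{1/3}$, the right side of (9) therefore converges to $xs-\frac{h-2}3s^2$, uniformly for bounded $s$.

For bounded $s$, the first $n$ targets lie in $o(C)$ columns. Thus the conditional law of the next increment of $Y_0$ converges to that of $\xi-\zeta_0$, uniformly and whp. This variable has mean zero, and
$$h\,\mathbb E(\xi-\zeta_0)^2=2\binom h3u^2+\beta u-2(h-1)u+1=v .$$
So $C^{-1/3}M_0(\lfloor hsC^{2/3}\rfloor)$ has jumps tending uniformly to zero, and its predictable quadratic variation converges in probability to $vs$. By the martingale central limit theorem [14, Theorem 7.1.4], these two properties imply weak convergence to $\sqrt v\,W(s)$ on bounded intervals. Azuma's inequality gives uniform integrability, so the expected maxima of the scaled $Y_0$ over bounded intervals converge as well.

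It remains to control large $s$. Since $h\ge3$, we have $R(t)\le\beta t-t^2$ on $[0,1]$. Hence, for some constants $c,s_0>0$, the right side of (9) is at most $-cs^2C^{1/3}$ whenever $s\ge s_0$ and $t\le\tau'$.

Outside the exceptional event in (7), Azuma's inequality now bounds the probability that $C^{-1/3}Y_0$ exceeds $r\ge0$ somewhere on $s\in[k,k+1]$ by
$$\exp\big(-c'(k^2+r)^2/k\big),\qquad k\ge s_0 .$$
Integrating over $r$ and summing over $k\ge k_0$ gives a quantity that tends to zero as $k_0\to\infty$, uniformly in $C$.

Finally, $\nu\ge T/h$ and $T/C^{2/3}\to\infty$, so the range $n<\nu$ eventually covers every bounded interval of $s$. Therefore $C^{-1/3}\mathbb E[Q_0]$ converges to the stated expected maximum. $\square$

### Proof of Corollary 4.2

During its first $T$ moves, a sliding-window policy sees only labels at most $K+T$. Its expected cost is therefore at least $V_C(K+T,T)$.

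If $\kappa<\kappa^*$, take $T=\lfloor\varepsilon C\rfloor$ with $\varepsilon>0$ and $\kappa+\varepsilon/h<\kappa^*$. Theorem 4.1(iii) gives $\Delta_C^{win}=\Omega(C)$, and the upper bound $PN$ always holds.

If $\kappa>\kappa^*$, take $T=\lfloor\sqrt C\rfloor$. Theorem 4.1(i) gives $\liminf\Delta_C^{win}\ge\Psi(u)$.

For the reverse inequality, note that $u<1/3<\kappa$. Choose $\tau\in(u,\kappa)$, and run the policy of Theorem 3.2 with $T=\lfloor\mu(\tau)C\rfloor$. Whp, more than $N-K$ containers have been retrieved after $T$ moves. The window then shows all remaining labels, so the second stage can be carried out. In the exceptional case, continue arbitrarily. Theorems 3.2 and 4.1(i) give $\limsup\Delta_C^{win}\le\Psi(u)+\varepsilon$ for every $\varepsilon>0$. $\square$
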